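# Which Itineraries Are Easy to Forge? A Dichotomy for Optimal Sensor Deception

Claude

*Autonomous unpublished manuscript*

**Abstract.** In minimum-cost sensor deception, an agent relabels sensor events in advance so that every walk of a regular deviation produces the readings of an allowed walk. Rahmani, Ahadi and Fu proved this problem NP-hard. We ask which itineraries are responsible. Fix the set $K$ of observation sequences of the allowed walks, and let the rest of the environment, the deviation and the costs vary. We prove that the problem is solvable in polynomial time if $K$ admits a *fair vote*, a randomized rule for merging three allowed sequences into one, and is NP-hard otherwise. Given a deterministic automaton for $K$, the existence of a fair vote is decidable in polynomial time. A single algorithm, polynomial in that automaton and the instance, solves all the easy cases. For fixed $K$ we also prove dichotomies for unit costs and for every finite menu of cost functions. We make the classification explicit for two standard sensor layouts.

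## 1 Introduction

Simple sensors let a monitoring system test an agent's account of its movements. Yu and LaValle [19] introduced this validation task. Rahmani, Shell and O'Kane [16] selected sensors that certify a given itinerary, and Phatak and Shell [14] treated several itineraries at once. Rahmani, Ahadi and Fu [15] then considered an attacker who pays to relabel events so that every walk in its deviation looks allowed. They proved this *minimum-cost sensor deception* problem (MCSD) NP-hard and solved it by integer programming. A stochastic variant is also NP-hard [21].

The hardness proof in [15] builds a new itinerary for each multicut instance. A defender, however, has one itinerary and wants to evaluate it against many deviations and cost estimates. We therefore ask: *for which itineraries can the cheapest attack be computed efficiently?*

For example, suppose visitors may move freely in the public zone of a museum, and every door of that zone has its own beam sensor. If the zone is a row of halls with side rooms, the cheapest attack can be found in polynomial time, whatever the rest of the environment looks like. If one further door closes a loop, the problem is NP-hard, even when the zone has only three rooms.

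We answer the question for every itinerary. Let $K$ be the set of observation sequences of the allowed walks.

- If $K$ admits no fair vote (Definition 3), MCSD is NP-hard for that fixed $K$ (Theorem 1).
- One algorithm solves all instances whose $K$ admits a fair vote. It is polynomial in the instance and in a deterministic automaton for $K$, with no bound on the number of sensors (Theorem 2). The integer program of [15] already constructs this automaton.
- Whether a fair vote exists can be decided from that automaton in polynomial time (Theorem 3).
- For fixed $K$, there is also a dichotomy for every finite menu of cost functions, and for the unit costs used in the experiments of [15] (Theorem 4 and Corollary 1).

Our tools come from constraint satisfaction. Takhanov [17] classified the minimization of unary costs under explicitly listed constraints. Kolmogorov and Živný [12] extended this classification, and Thapper and Živný [18] showed that a linear program solves its easy cases. A fair vote is the analogue for $K$ of their majority condition. The closest work on automata is by Bulatov, Gong, Khoussainov and Wang [4], who let an automaton describe the constraint *relations*. They prove a Boolean dichotomy and solve several classes on larger domains, including the majority class. Kalampakas [10] adds the class with few subpowers.

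In [4,10] the goal is satisfiability, and the constraints are listed one by one. In MCSD there are costs, and a second automaton describes *which constraints are imposed*, one for each deviating walk. There may be infinitely many of them, and exponentially many even if that automaton is acyclic. An algorithm that processes every constraint therefore does not apply. We get around this in two ways. For arbitrary costs, we show that polynomially many deviating walks suffice in the easy cases, and we find them. For restricted costs, we replace the walks by sets of automaton states.

Section 2 formulates the problem. Section 3 proves hardness, Section 4 treats verification, and Section 5 gives the planning and recognition algorithms. Section 6 handles restricted costs, and Section 7 applies the results to occupancy and beam sensors.

## 2 Preliminaries and Problem Formulation

### 2.1 Modeling the environment

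We use the model of [15]. A *world graph* $\mathcal G$ is a directed multigraph $(V,E)$ with an initial vertex $v_0$, a finite set $Y$ of sensor events, and a nonempty *world-observation* $\mathcal O(e)\subseteq Y$ on each edge. Walks start at $v_0$. We call the sequence of world-observations along a walk its *log*.

Two DFAs over $E$, the *itinerary* $\mathcal I$ and the *deviation* $\mathcal D$, specify the allowed walks and the deviating walks. The sensors are assumed to be *certifying*: an allowed walk never has the same log as a walk that is not allowed.

A *sensor alteration* is a map $A:Y\to Y$. Its cost is $\sum_y c(y,A(y))$, where $c$ takes values in $\mathbb Q_{\ge0}\cup\{\infty\}$. As in [15, Sections 4–5], an edge $e$ then produces the **multiset** of events $A(y)$, $y\in\mathcal O(e)$. The alteration is *deceptive* if the altered log of each deviating walk is the log of an allowed walk. MCSD asks for a deceptive alteration of least finite cost, or the answer *Infeasible*.

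**Definition 1 (Allowed logs and observer).** Let $K$ be the set of logs of allowed walks. Let $Z$ be the set of world-observations occurring in $K$, and $\Gamma$ the set of events occurring in $K$. We assume $\Gamma\ne\emptyset$. An *observer* is a DFA $(Q,Z,\delta,q_0,F)$ accepting $K$. Every multiset outside $Z$ leads to a rejecting sink in $Q$.

The automaton $\mathrm O$ of [15] is essentially the complement of an observer. In general it is obtained by determinization and may be exponentially large. If the edges leaving each vertex have distinct observations, then $|V||Q_{\mathcal I}|+1$ states suffice, where $Q_{\mathcal I}$ is the state set of $\mathcal I$.

### 2.2 Problem description

> **Problem: MCSD($K$)**
>
> **Input:** An MCSD instance whose set of allowed logs is $K$.
>
> **Output:** A deceptive alteration of least finite cost, or *Infeasible*.

Only $K$ is fixed. The world graph may contain any number of further edges and sensors. If the empty walk is deviating but not allowed, the instance is infeasible, and we discard this case.

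A *block* over a set $X$ is a nonempty tuple of elements of $X$. A *pattern* is a finite sequence of blocks, and its *shape* is the sequence of their lengths. The observer reads a pattern over $\Gamma$ by forgetting the order within each block. Let $R_\sigma$ be the set of patterns of shape $\sigma$ that it accepts. Concatenating the blocks, we regard $R_\sigma$ as a relation on $\Gamma$. The entries within a block of such a pattern are distinct, because world-observations are sets.

**Definition 2 (Pattern problem).** The input is an NFA $N$ whose transitions are labeled by blocks over a set $X$ of variables, and costs $c(x,a)$ for $x\in X$ and $a\in\Gamma$. A map $h:X\to\Gamma$ is a *solution* if the observer accepts $h(w)$ for every pattern $w\in L(N)$. The goal is a solution minimizing $\sum_x c(x,h(x))$.

**Lemma 1.**

(a) MCSD reduces in polynomial time to the pattern problem with the same $K$.

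(b) For fixed $K$, the pattern problem with an explicit finite list of patterns reduces in polynomial time to MCSD($K$).

*Proof.* (a) Form the product $\mathcal D\times\mathcal G$ and delete the states that lie on no accepting run. Replace each label $e$ by an ordering of $\mathcal O(e)$. Call the result $N$, and let $X$ be the set of events on its transitions. Then $A$ is deceptive exactly when $A|_X$ maps into $\Gamma$ and is a solution. Each event outside $X$ independently receives its cheapest image.

(b) If a block repeats a variable, there is no solution. In that case replace the input by a single block of $|\Gamma|+1$ distinct variables with zero costs, which also has no solution.

Take any fixed world graph realizing $K$. Make each variable a new event with its own sensor. For each block, add a loop at $v_0$ whose observation is the set of its entries. Let the deviation consist of the loop sequences corresponding to the patterns. Let the itinerary consist of all walks with log in $K$. It is regular and certified, and its set of logs is $K$. Give the new events their prescribed costs on $\Gamma$ and infinite cost elsewhere, and let old events remain unchanged for free. The two problems have the same optimum. ∎

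The added loops carry only new events, so this construction does not change the allowed walks.

### 2.3 Fair votes

An operation $f:\Gamma^k\to\Gamma$ *preserves* a relation if applying it coordinatewise to any $k$ tuples of the relation gives a tuple of the relation. It *preserves $K$* if it preserves every $R_\sigma$. A *majority* operation satisfies $f(a,a,b)=f(a,b,a)=f(b,a,a)=a$.

**Definition 3 (Fair vote).** A *fair vote* for $K$ is a probability distribution on ternary operations $f$ preserving $K$ such that:

1. for every $(a_1,a_2,a_3)\in\Gamma^3$, the value $f(a_1,a_2,a_3)$ is distributed as $a_i$ with $i$ uniform in $\{1,2,3\}$;
2. some majority operation has positive probability.

Every operation in the support of a fair vote returns one of its arguments.

A *shuffle* is a map $T:\Gamma^k\to\Gamma^k$ that sends each tuple to a permutation of itself. It preserves a relation, or $K$, if all its coordinates $T_1,\dots,T_k$ do. If a ternary shuffle preserves $K$ and $T_2$ is a majority operation, then a uniformly random coordinate of $T$ is a fair vote. Sorting under a linear order is a shuffle whose middle coordinate is a majority operation.

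Consider a set of relations and unary cost functions. A *fractional polymorphism* of this set is a distribution on $k$-ary operations that preserve the relations, such that each cost function $\varphi$ satisfies
$$\mathbb E_f\,\varphi(f(a_1,\dots,a_k))\le\frac1k\sum_{i=1}^k\varphi(a_i)\quad\text{for all }a_1,\dots,a_k.$$

We use the following published results. Numbering in [12,18] refers to the arXiv versions.

**Fact 1** ([12, Corollary 12], extending [17]). Let $\Lambda$ be a finite set of relations on $\Gamma$. Minimizing a sum of unary costs under constraints from $\Lambda$ is NP-hard unless $\Lambda$ is preserved by a binary shuffle $P$ and a ternary shuffle $T$ such that
$$\text{for all }a\ne b:\quad P(a,b)=P(b,a)\ \text{ or }\ T_2\text{ is a majority operation on }\{a,b\}.\tag{1}$$

**Fact 2** ([18, Lemma 2.8 and Theorem 3.3]). Consider minimizing a sum of unary costs under explicitly given constraints of arity at most two. The Sherali–Adams $(2,3)$ relaxation is a linear program whose size is polynomial in the instance, including $|\Gamma|$. Its value is at most the optimum, where infeasibility counts as $\infty$. Equality holds if the relations and cost functions have a fractional polymorphism with a majority operation in its support.

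**Fact 3** (Baker and Pixley [1]). If a majority operation preserves $R$, then a tuple $t$ belongs to $R$ whenever, for all $i\le j$, the pair $(t_i,t_j)$ belongs to the projection of $R$ onto positions $i,j$.

## 3 Hardness of MCSD($K$)

**Theorem 1.** If $K$ admits no fair vote, then MCSD($K$) is NP-hard, even for finite deviations.

*Proof.* We first show that shuffles $P,T$ that preserve $K$ and satisfy (1) would give a fair vote.

Put $P'=P\circ P$. On each set $\{(a,b),(b,a)\}$ with $a\neq b$, the map $P$ is constant or bijective. Hence $P'$ is constant in the first case and the identity in the second. Define a ternary shuffle $M$ by applying $T$, and then applying $P'$ to positions $(1,2)$, $(2,3)$ and $(1,2)$ in turn. This composition preserves $K$.

Consider a triple over $\{a,b\}$. If $P(a,b)=P(b,a)$, the three applications of $P'$ sort the triple under one of the two orders of $\{a,b\}$, so the middle entry is the majority value. Otherwise they do nothing, and the middle entry is the majority value by (1). Thus $M_2$ is a majority operation, and $K$ has a fair vote.

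Consequently, every pair of shuffles satisfying (1) fails to preserve some $R_\sigma$. There are finitely many such pairs. Choose one relation for each, and let $\Lambda$ be the resulting finite set. By Fact 1, minimizing unary costs under constraints from $\Lambda$ is NP-hard. A constraint with relation $R_\sigma$ is a pattern of shape $\sigma$, so Lemma 1(b) completes the proof. ∎

## 4 Sensor Alteration Verification

Our algorithm needs a short explanation of why a candidate alteration fails. The next lemma finds one that involves at most two events. Binary projections of a single automatic constraint are also used in [4].

**Lemma 2.** Given an observer, an NFA $N$ as in Definition 2, and $h:X\to\Gamma$, one can in polynomial time do one of the following:

(i) confirm that $h$ is a solution;

(ii) produce a constraint $(x,x')\in\rho$ that every solution satisfies and $h$ violates, where $\rho$ is a projection of some $R_\sigma$ onto two positions, possibly equal;

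(iii) correctly report that no majority operation preserves $K$.

*Proof.* Search the product of $N$ with the observer, where the observer reads the image of each block under $h$. If no reachable pair is accepting in $N$ and rejecting in the observer, return (i). Otherwise a shortest path gives a pattern $w\in L(N)$ of polynomial length with $h(w)\notin R_\sigma$, where $\sigma$ is the shape of $w$. Let $x_1,\dots,x_\ell$ be its entries.

For $i\le j$, let $\rho_{ij}$ be the projection of $R_\sigma$ onto positions $i,j$. A pair $(a,b)$ belongs to $\rho_{ij}$ exactly when both of the following hold:

- the observer accepts a log whose observation sizes are given by $\sigma$, with $a$ in the observation covering position $i$ and $b$ in the one covering position $j$;
- $a=b$ if $i=j$, and $a\ne b$ if $i,j$ are different positions of one block.

The first condition is reachability in a layered copy of the observer. So all the $\rho_{ij}$ can be computed in polynomial time.

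Every solution satisfies $(x_i,x_j)\in\rho_{ij}$. If $h$ violates one of these constraints, return it. Otherwise $h(w)$ lies outside $R_\sigma$ although all its pairs lie in the corresponding projections, and Fact 3 justifies (iii). ∎

## 5 Planning Sensor Alteration Attacks

### 5.1 One algorithm for all easy itineraries

After applying Lemma 1(a), the algorithm generates constraints as they are needed. It does not have to know a fair vote. Start with an empty set $\mathcal C$ of constraints and repeat the following steps.

1. Compute the value $\lambda$ of the relaxation in Fact 2 for minimizing $\sum_x c(x,h(x))$ subject to $\mathcal C$. If $\lambda=\infty$, return *Infeasible*.
2. For each $x\in X$ in turn, add a temporary constraint $x=a$, choosing $a$ so that the value of the relaxation remains $\lambda$. If there is no such $a$, return *No fair vote*. Let $h$ be the resulting map, and remove the temporary constraints.
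3. Apply Lemma 2 to $h$. In case (i), return $h$. In case (ii), add the constraint to $\mathcal C$. In case (iii), return *No fair vote*.

**Theorem 2.** Given an MCSD instance and an observer, this algorithm runs in time polynomial in their combined size, and its answer is always correct. In particular, it solves the instance whenever $K$ admits a fair vote.

*Proof.* Once all variables are fixed in Step 2, every local distribution in the relaxation is a point mass. Hence $h$ satisfies $\mathcal C$ and has cost $\lambda$.

A constraint added in Step 3 therefore excludes a quadruple $(x,x',h(x),h(x'))$ that no earlier constraint excluded. There are at most $|X|^2|\Gamma|^2+1$ rounds. Each round solves at most $|X||\Gamma|+1$ linear programs of polynomial size and calls Lemma 2 at most once.

Every solution satisfies $\mathcal C$, so $\lambda$ is a lower bound on the optimum. Thus *Infeasible* is correct, and a returned solution, having cost $\lambda$, is optimal.

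It remains to show that *No fair vote* is never returned when a fair vote $\omega$ exists. The operations in its support preserve every projection of every $R_\sigma$, and every singleton $\{a\}$. By condition 1 of Definition 3, $\omega$ satisfies the fractional polymorphism inequality with equality for every unary cost function. By Fact 2, all relaxations solved by the algorithm are therefore exact. In Step 2, an optimal assignment for the current constraints always supplies a suitable value $a$. Finally, case (iii) cannot occur, because a majority operation preserves $K$. ∎

For fixed $K$ the observer is fixed. Theorems 1 and 2 thus classify every MCSD($K$).

### 5.2 Recognizing the easy itineraries

Definition 3 ranges over exponentially many operations. However, an operation preserving $K$ is itself a solution of a pattern problem, in which three allowed walks are disguised as one. We can therefore run the planning algorithm on its own tractability condition.

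Using an algorithm to recognize its own tractable class is a known device [5,6]. Here we must find a distribution with prescribed marginals, so we combine it with a polyhedral argument.

**Theorem 3.** Given an observer, one can decide in polynomial time whether $K$ admits a fair vote. The set $\Gamma$ is part of the input.

*Proof.* **Large observations.** Suppose an observation in $K$ contains three distinct events, called $1,2,3$. Consider patterns for one allowed log that differ only in the order of these events in three fixed positions of a block. Let $m$ be a majority operation preserving $K$.

Applied to the orders $123$, $132$, $213$, it gives $(1,m(2,3,1),3)$. Applied to $123$, $231$, $213$, it gives $(2,m(2,3,1),3)$. Entries of a block are distinct, so $m(2,3,1)\notin\{1,2,3\}$. Hence $m$ is not in the support of a fair vote, and we answer no. From now on all observations in $Z$ have size at most two.

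**Optimizing over operations.** Build an NFA with variables $\Gamma^3$, states $Q^3$, initial state $(q_0,q_0,q_0)$ and accepting set $F^3$. For every three observations of equal size, and every ordering of each, it has transitions that advance the three copies of the observer. Their label is the block formed by the columns of the three orderings. This NFA has polynomial size, and its solutions are exactly the ternary operations preserving $K$.

Encode a ternary operation $f$ by the vector $\chi_f\in\{0,1\}^d$, where $d=|\Gamma|^4$ and $\chi_f(t,a)=1$ exactly when $f(t)=a$. Let $\Pi$ be the convex hull of the vectors of operations preserving $K$. Let $\Pi'\subseteq\Pi$ be the convex hull of those that are majority operations.

A rational linear function of $\chi_f$ is a sum of unary costs. Adding a constant for each variable makes these costs nonnegative. The majority identities can be imposed by infinite costs. The algorithm of Section 5.1 therefore optimizes linear functions over $\Pi$ and over $\Pi'$. If any call returns *No fair vote*, or if $\Pi'$ is empty, we stop and answer no.

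**A membership test.** Let $\xi$ be the average of the vectors of the three projections $(a_1,a_2,a_3)\mapsto a_i$. Condition 1 of Definition 3 says that $\mathbb E\,\chi_f=\xi$. Put $\varepsilon=1/(3(d+2)!)$. We claim that
$$K\text{ admits a fair vote}\iff \xi\in\varepsilon\Pi'+(1-\varepsilon)\Pi.\tag{2}$$

The implication from right to left follows by expanding the two convex combinations.

Conversely, let $m$ be a majority operation in the support of a fair vote. By Cramer's rule, the $0/1$ polytope $\Pi$ is defined by affine inequalities $s(x)\ge0$ whose coefficients are integers of absolute value at most $(d+1)!$. Equations count as pairs of inequalities. Consider one such $s$.

- If $s(\xi)=0$, then $s(\chi_m)=0$, since $\xi$ is a convex combination of points of $\Pi$ in which $\chi_m$ has positive weight.
- Otherwise $s(\xi)\ge1/3$, because $3\xi$ is integral, while $s(\chi_m)\le(d+2)!$.

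In both cases $s(\xi)-\varepsilon s(\chi_m)\ge0$. Hence $(\xi-\varepsilon\chi_m)/(1-\varepsilon)\in\Pi$, which proves (2).

The vertices of the polytope in (2) have coordinates in $\{0,\varepsilon,1-\varepsilon,1\}$, so they have polynomial bit length. We can optimize over this polytope by optimizing over its two summands. For a rational polytope with a known bound on the bit length of its vertices, exact membership is decidable in polynomial time from an exact optimization oracle [8, Theorem 6.4.9]. This decides (2). ∎

## 6 Restricted Alteration Costs

An itinerary without a fair vote may become easy when costs are restricted. Fix a finite menu $\Phi$ of functions $\Gamma\to\mathbb Q_{\ge0}\cup\{\infty\}$. Let MCSD($K,\Phi$) be the following restriction of MCSD($K$): for every event $x$ on a deviating walk, the function $c(x,\cdot)$ on $\Gamma$ is given as an explicit sum of members of $\Phi$. Repetitions and the empty sum are permitted. The fixed-automaton problem of [4] corresponds to the case of single-event observations, a listed finite deviation, and $\Phi=\emptyset$.

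An operation of arity $p\ge2$ is *cyclic* if $f(a_1,\dots,a_p)=f(a_2,\dots,a_p,a_1)$ for all arguments. We use the dichotomy for valued constraint satisfaction.

**Fact 4** ([11,13] with [3,20], and [2] for the arity). Let $\Lambda$ be a finite set of relations and unary cost functions on a finite domain $\Delta$. Consider minimizing a sum of its cost functions under constraints with its relations.

- If some fractional polymorphism of $\Lambda$ has a cyclic operation in its support, the problem is solvable in polynomial time.
- If, for some prime $p>|\Delta|$, no $p$-ary fractional polymorphism has a cyclic operation in its support, the problem is NP-hard.

The cited results are stated for cores. This form follows by the standard passage to a core [18, Lemmas 2.9 and 2.12].

**Theorem 4.** Fix $K$ and $\Phi$. If the relations $R_\sigma$ and the functions in $\Phi$ have a common fractional polymorphism with a cyclic operation in its support, then MCSD($K,\Phi$) is solvable in polynomial time. Otherwise it is NP-hard.

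*Proof.* **Hardness.** Fix a prime $p>|\Gamma|$. For each $p$-ary operation that does not preserve $K$, choose a relation $R_\sigma$ that it does not preserve. These finitely many relations, together with $\Phi$, have the same $p$-ary fractional polymorphisms as the whole family. Apply Fact 4 and Lemma 1(b).

**A finite formulation.** For tractability, apply Lemma 1(a). If $N$ has a block longer than $|\Gamma|$, the instance is infeasible. Otherwise, work on the fixed domain $\Delta=\Gamma\sqcup 2^Q$ with the relations
$$\begin{aligned}
\mathrm{Init}&=\{U\subseteq Q: q_0\in U\},\\
\mathrm{Fin}&=\{U\subseteq Q: U\subseteq F\},\\
\mathrm{Step}_k&=\{(U,\bar a,U')\in 2^Q\times\Gamma^k\times2^Q:\ \delta(U,\bar a)\subseteq U'\}\qquad(1\le k\le|\Gamma|).
\end{aligned}$$
Extend each function in $\Phi$ by $\infty$ on $2^Q$.

Use the variables $X$, with their costs, and one further variable $U_s$ for each state $s$ of $N$. Impose $\mathrm{Init}$ at the initial state and $\mathrm{Fin}$ at the accepting states. For each transition from $s$ to $s'$ with a label $\bar x$ of length $k$, impose $(U_s,\bar x,U_{s'})\in\mathrm{Step}_k$.

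A solution $h$ extends to a satisfying assignment: let $U_s$ consist of the observer states reached on $h(w)$, over all patterns $w$ that lead $N$ to $s$. Conversely, take a satisfying assignment and let $h$ be its restriction to $X$. By induction on $w$, each $U_s$ contains all those states, so $h$ is a solution. The two optimization problems are therefore equivalent.

**Lifting operations.** Let $f$ be a $p$-ary operation preserving $K$, where $p$ is now any arity. For $U\subseteq Q$, let $W(U)$ be the set of patterns over $\Gamma$ that lead the observer from $q_0$ into $U$. Define $\hat f$ on $\Delta$ to equal $f$ on $\Gamma^p$ and $\emptyset$ on mixed arguments. On sets, let
$$\hat f(U_1,\dots,U_p)=\{\delta^*(q_0,f(w_1,\dots,w_p)):\ w_i\in W(U_i)\text{ all of one shape}\}.$$

This operation preserves each of the new relations.

- For $\mathrm{Init}$, take every $w_i$ empty.
- For $\mathrm{Fin}$, every $w_i$ is accepted by the observer, and so is $f(w_1,\dots,w_p)$.
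- For $\mathrm{Step}_k$, let $(U_i,\bar a_i,U_i')\in\mathrm{Step}_k$ for all $i$, and let $w_1,\dots,w_p$ witness $q\in\hat f(U_1,\dots,U_p)$. Then $w_i\bar a_i\in W(U_i')$, and these patterns again have one shape. They witness $\delta(q,f(\bar a_1,\dots,\bar a_p))\in\hat f(U_1',\dots,U_p')$.

If $f$ is cyclic, then so is $\hat f$, since rotating the sets just rotates the witnesses.

Now replace each $f$ by $\hat f$ in the given fractional polymorphism. The inequalities for $\Phi$ are unchanged on $\Gamma^p$, and elsewhere their right-hand sides are infinite. We obtain a fractional polymorphism of the finite formulation with a cyclic operation in its support. Fact 4 finishes the proof. ∎

*Unit costs* are given by $c(y,y)=0$ and $c(y,y')=1$ for $y\ne y'$. An operation is *idempotent* if $f(a,\dots,a)=a$ for all $a$.

**Corollary 1.** For fixed $K$, MCSD($K$) with unit costs is solvable in polynomial time if an idempotent cyclic operation preserves $K$. Otherwise it is NP-hard.

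*Proof.* Let $\Phi$ contain, for each $a\in\Gamma$, the function that is $0$ at $a$ and $\infty$ elsewhere. The condition of Theorem 4 then becomes the stated one.

Suppose it holds. Every deceptive alteration pays $1$ for each event in $X\setminus\Gamma$, and events outside $X$ can be left unchanged. Enumerate the at most $|\Gamma|^{|\Gamma|}$ maps $X\cap\Gamma\to\Gamma$. Use Theorem 4 to find those that extend to solutions, and take the cheapest.

Suppose it fails. By the proof of Theorem 4, it is NP-hard to decide whether a finite list of patterns has a solution with some variables pinned to given events. Substitute those events for the pinned variables. Conflicting pins, or a repeated entry within a block, make the instance trivially negative. Otherwise build the world graph, itinerary and deviation as in Lemma 1(b), now allowing the loops to carry events of $\Gamma$. The itinerary is still the set of walks with log in $K$, so it is still certified.

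Let $n$ be the number of variables remaining in the patterns. All $n$ of the corresponding new events must be altered. A deceptive alteration of unit cost $n$ must therefore fix every old event, and it exists exactly when the pinned instance has a solution. ∎

**Remark.** Unless P = NP, Corollary 1 has no uniform version like Theorem 2. Given a graph, use one event for each vertex and an extra event $a$, each on its own loop at $v_0$. Allow the logs of length two that contain $a$. This $K$ has an observer with five states, and it is preserved by the minimum operation of any order in which $a$ is least. Let the deviation contain $uv$ for each edge $uv$. The least unit cost is then the size of a minimum vertex cover.

## 7 Case Study

We now classify two concrete layouts. The assumptions on sensors concern the allowed walks only, and the rest of the world graph remains arbitrary.

Say that $K$ *defines* a binary relation if it can be obtained as follows: take one pattern, give each variable a list of permitted values, and project the solutions onto two variables.

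**Lemma 3.** Let $a\ne b$ and $g\ne g'$. Suppose $K$ defines both
$$\nu=\{(a,b),(b,a)\}\quad\text{and}\quad\iota=(\{g,g'\}\times\{a,b\})\setminus\{(g,b)\}.$$
Then MCSD($K$) is NP-hard.

*Proof.* We reduce from vertex cover. Give each vertex $u$ a variable $x_u\in\{g,g'\}$, with cost $0$ at $g$ and $1$ at $g'$. For each edge $uv$, take new variables $z,z'$ and require $(x_u,z)\in\iota$, $(x_v,z')\in\iota$ and $(z,z')\in\nu$. These conditions can be met exactly when $x_u$ and $x_v$ are not both $g$. Express each condition by its pattern with fresh auxiliary variables, enforce the lists by infinite costs, and apply Lemma 1(b). ∎

### 7.1 One occupancy sensor per room

**Theorem 5.** Suppose every step of an allowed walk moves between distinct rooms $u,v$ and produces $\{u^-,v^+\}$, where each room has its own two events. If any two allowed walks of equal length visit the same sequence of rooms, except possibly for the last room, then $K$ admits a fair vote. Otherwise MCSD($K$) is NP-hard.

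*Proof.* Suppose the condition holds. Define a shuffle that sends every triple with a repeated value $a$ to the form $(a,a,b)$, and puts two entries of the majority sign first in every other triple. Its middle coordinate is a majority operation.

Apply this shuffle to three patterns in $R_\sigma$. The two columns of any block have opposite signs row by row, and this remains true after shuffling. In every block but the last, all three inputs use the same two events, so each output does too. In the last block they share the negative event, and each output pairs it with the positive event of one input. Each output thus has the log of one of the inputs, and the shuffle preserves $K$.

Now suppose two allowed walks of length $n$ first differ in their rooms at step $t<n$, where they move from $u$ to $v$ and to $v'$ respectively. Take a pattern of $n$ blocks of length two, with all variables distinct. Let block $t$ be $(z,z')$, and let $x$ be an entry of block $t+1$.

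The lists $z,z'\in\{u^-,v^+\}$ define $\nu$ on $(z,z')$, with $a=u^-$ and $b=v^+$. Next use the lists $z\in\{u^-,v^+\}$ and $x\in\{(v')^-,v^-\}$. The pair $(x,z)=((v')^-,v^+)$ is impossible, because a walk that enters $v$ must leave $v$ next. The two given walks realize the other three pairs. This defines $\iota$, and Lemma 3 applies. ∎

In particular, allowing two different room sequences of equal length to a common exit already makes the problem NP-hard.

### 7.2 One beam sensor per door

Let $H$ be a connected simple graph that contains $v_0$ and has at least one edge. Its vertices are rooms and its edges are two-way doors. Crossing a door in either direction produces a single event, which we identify with the door. Let $K_H$ be the set of logs of all walks in $H$ from $v_0$. A *caterpillar* is a tree whose non-leaf vertices form a path, possibly empty.

**Theorem 6.** If $H$ is a caterpillar, then $K_H$ admits a fair vote. Otherwise MCSD($K_H$) is NP-hard.

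*Proof.* Order the doors of a caterpillar along its spine so that the doors at each room are consecutive. Color the rooms properly with two colors. The rooms of each color partition the doors into intervals, and so inherit an order. Sorting three doors therefore sorts their endpoints of each color.

Three walks from $v_0$ occupy rooms of one color at each time. Hence their $j$-th smallest doors form a walk through their $j$-th smallest rooms, for $j=1,2,3$. So sorting preserves $K_H$ and gives a fair vote.

If $H$ is not a caterpillar, it contains as a subgraph either a cycle $0,1,\dots,k-1$, or the tree formed by the three paths $0,1,2$ and $0,3,4$ and $0,5,6$. By pinning a prefix, we can make the remainder of a pattern start in any chosen room. All later lists will use only doors of this subgraph. Choose two closed walks as follows.

| Subgraph | $\alpha$ | $\beta$ |
|---|---|---|
| Odd cycle | $0,1,\dots,k-1,0$ | $0,k-1,\dots,1,0$ |
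| Even cycle | $0,1,\dots,k-1,0$ | $0,k-1,0,1,0,\dots,1,0$, with $k$ steps |
| Tree | $0,1,2,1,0,3,4,3,0$ | $0,3,0,5,6,5,0,1,0$ |

Let $a$ be the first door of $\alpha$ and $b$ its last. Then $\beta$ starts with $b$ and ends with $a$. Start at room $0$, and let the list at step $t$ consist of the $t$-th doors of $\alpha$ and $\beta$. We claim that these two walks are the only solutions.

For the even cycle and the tree, the subgraph is bipartite, and at every intermediate time the walks occupy different rooms of the same color. So neither can take the other's next door. For the odd cycle, at time $0<t<k$ the walk $\alpha$ is in room $t$, and the next door of $\beta$ is $\{-t,-t-1\}$ modulo $k$. This door meets room $t$ only if $2t+1=k$, and then it is also the next door of $\alpha$. The same holds with the walks exchanged. This proves the claim, so the first and last variables define $\nu$.

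To define $\iota$, start at room $1$ and let $g$ be the door $\{1,2\}$. Unless the subgraph is a triangle, the doors $g,a,b$ form a path on four rooms. The lists $\{g,a\}$, $\{g,a,b\}$, $\{a,b\}$ then have exactly the solutions $gga$, $aaa$ and $abb$. Their first and last entries define $\iota$ with $g'=a$. For a triangle, the lists $\{g,a\}$, $\{a,b\}$ have the solutions $gb$, $aa$ and $ab$, which define $\iota$ with the roles of $a$ and $b$ exchanged. Lemma 3 applies in both cases. ∎

Unit costs make further zones easy.

**Corollary 2.** If $H$ is a fixed rectangular grid with at least two rows and two columns, then MCSD($K_H$) is NP-hard with arbitrary costs and solvable in polynomial time with unit costs.

*Proof.* Hardness follows from Theorem 6. For unit costs, give room $(i,j)$ the coordinates $u=i+j$ and $v=i-j$, and color it by the parity of $u$. Two rooms are adjacent exactly when both coordinates differ by one. For three rooms of one color, let $\mu$ be their coordinatewise median.

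Two of the three rooms have $u\ge\mu_u$, and two have $v\ge\mu_v$, so one satisfies both inequalities. Thus $\mu$ obeys every upper bound on $u+v$ that all three rooms obey. The same argument applies to the other choices of signs in $\pm u\pm v$. Since the coordinates of $\mu$ also have the right parity, $\mu$ is a room of the same color.

Given three doors, take the median of their endpoints of each color. In each coordinate the two medians differ by at most one and have opposite parity, so they are joined by a door. This defines an idempotent cyclic operation on doors. It maps three walks of equal length to the walk through their median rooms, so it preserves $K_H$. Apply Corollary 1. ∎

## 8 Conclusion

We classified minimum-cost sensor deception for every fixed set of allowed logs. With arbitrary costs, the problem is polynomial when there is a fair vote and NP-hard otherwise. Given an observer, a defender can determine in polynomial time which case applies. In the easy case, the exact cost of the cheapest attack can be computed without integer programming, even for infinitely many deviating walks.

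The uniform running times are measured against the observer, so they do not remove the cost of determinization. We have not implemented the algorithms. It remains open how the classification changes if the deviating walks must also follow a prescribed sensor layout, and which hard itineraries admit constant-factor approximations.
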